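\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\bheading}[1]{\smallskip\noindent\textbf{#1}}

\title{What Lookahead Buys: Asymptotically Optimal Defense Against
Future-Block Auctions in a Two-Builder Model of Ethereum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In proof-of-stake Ethereum, a block builder can sign up proposers before their
slots arrive. The Flashback design of Mao et al.\ uses such reservations against
a rival that bids everything it has in each spot auction. We ask how much of the
chain this rival can keep if it bids well but still makes no reservations. In our
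model the spot builder receives i.i.d., divisible order flow with mean $a$ and
variance $\sigma^2$ per slot. It can pay proposers only with these transactions,
which expire after $\tau$ slots. Its opponent has income $1-a$ and may save it.
The opponent also sees the spot builder's pool, commits to a policy, and can
reserve proposers up to $c$ slots ahead. If the flow has tail $o(x^{-3})$, then as
$\tau/(c+1)\to\infty$ the largest share of blocks that the spot builder can
guarantee is
\[
a-(1+o(1))\,\frac{\pi^2\big(\sigma^2+(c+1)\,a(1-a)\big)^2}{4a^3\tau^2}.
\]
We give an explicit defense and a matching attack. The dependence on $c$ comes
entirely from threats: a proposer who refuses an offer is told that the spot
builder will be allowed to exhaust itself on the preceding slots. For every
finite $\tau$ and $c$, such threats win the opponent every block if
$a\le(c+1)/(\tau+2c+1)$. When $c+1$ divides $\tau-1$, this threshold is exact for
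every flow distribution of finite variance.
\end{abstract}

\section{Introduction}

Most Ethereum blocks are assembled by builders, who compete for each slot by
bidding to its proposer. The bids are financed largely by private order flow,
that is, by transactions that competing builders do not
have~\cite{gupta,pahari}. Builders who win more blocks attract more of this
flow~\cite{wang}. A builder whose share of blocks stays below its share of flow
therefore risks losing both.

Mao, Zhang, Bojja Venkatakrishnan and Lin~\cite{flashback} observed that a builder
need not wait for a slot's auction, because proposers are known in advance. Their
\emph{primary} builder, Flashback, offers valuable transactions to the next
proposer in return for a promise to publish its block. It plays against a
\emph{secondary} builder that puts its best unexpired transactions into every
spot bid. In their simulations the primary builder obtains about 55\% of the
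blocks. They leave longer lookaheads and optimal primary policies for future work.

We look at the market from the other side. \emph{Can the secondary builder defend
itself without making reservations of its own?} If it can, then the reported
advantage of future-block auctions mostly reflects a weak opponent. If it cannot,
then private access to proposers becomes a requirement for building blocks, and
hence a barrier to entry.

Expiry is what makes the question hard. If transactions lasted forever, the
secondary builder could bid the market's average income per slot whenever it
could afford to, and would obtain its proportional share. When transactions
expire, it has to raise its bid as its pool fills and lower it as the pool
empties. An opponent with lookahead can exploit this reaction. It tells a future
proposer that, if its offer is refused, it will concede the intervening slots,
leaving the secondary builder with little to bid. The proposer then accepts less
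than the secondary builder will actually bid, and the threat is never carried out.

We measure the value of this leverage. Let $a$ be the secondary builder's share
of the flow, $\tau$ the transaction lifetime and $c$ the lookahead. We assume
i.i.d., divisible flow of finite variance. The primary builder can save its
income, sees its rival's pool and can commit to a policy (\S\ref{s:model}). Our
contributions are as follows.
\begin{itemize}
\item For flows with tail $o(x^{-3})$, we determine the share that the secondary
builder can guarantee as $\tau/(c+1)\to\infty$. It falls short of $a$ by
$\Theta((c+1)^2/\tau^2)$, and we find the leading constant, uniformly in $c$
(Theorem~\ref{thm:main}). Without threats, lookahead has no effect on the leading
term (Corollary~\ref{cor:threat}).
\item For all finite parameters, we show that the primary builder can take every
block if $a\le(c+1)/(\tau+2c+1)$. The condition is also necessary if $c+1$
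divides $\tau-1$ or the flow is constant (Theorem~\ref{thm:excl}). At $\tau=10$,
exclusion without lookahead is possible only for $a\le1/11$. With an epoch of
lookahead it is possible for all $a\le32/73\approx44\%$.
\item We show that the default policy is far from optimal. Even with half of the
flow it can be held to $1/(c+3)$ of the blocks, however long its transactions
live (Proposition~\ref{prop:default}).
\end{itemize}

\section{Background}

\bheading{Slots and spot auctions.}
Ethereum groups its slots into epochs of 32, and the proposers of an epoch are
known when it begins. In each slot the builders submit blocks together with
payments, and the proposer takes the best payment. We call this the spot auction.

\bheading{Transaction lifetime.}
A transaction in a losing block can often be used again. Canidio and
Pahari~\cite{canidio} find that about 21\% of the user transactions in their
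sample are delayed in this way, whereas searcher transactions rarely survive.
Flashback gives private transactions a time-to-live, set to ten slots in its main
experiments.

\bheading{Payment in kind.}
The secondary builder of~\cite{flashback} keeps a fixed commission and passes the
remaining fees of a block to the proposer. It does not subsidize blocks, so its
budget is its pool of unexpired transactions. We retain this restriction but let
the builder choose how much of the pool to use.

\section{Model}\label{s:model}

\subsection{System Model}

Round $t=1,2,\dots$ decides slot $t$. Fix integers $\tau\ge1$ and $c\ge0$, and
write $m=c+1$.

\bheading{Order flow.}
In round $t$ the secondary builder receives private transactions of value
$X_t\ge0$, net of commission. They can be used in slots $t,\dots,t+\tau-1$. The
$X_t$ are independent copies of a variable $X$ with mean $a\in(0,1)$ and variance
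$\sigma^2<\infty$. Value is divisible, and the block size does not bind. The
primary builder's income is $b=1-a$ per round. The shares $a$ and $b$ are fixed.

\bheading{Secondary builder.}
Its \emph{pool} consists of its unused and unexpired transactions, and starts
empty. After $X_t$ arrives, it bids a part of the pool of value $p_t$. We write
$W_t=1$ if its block is published, in which case that part goes to the proposer,
and $W_t=0$ otherwise. Its policy may depend on its arrivals so far, on the
winners and payments of earlier slots, and on private randomness. The
\emph{default policy} always bids the whole pool.

\bheading{Primary builder.}
It can obtain slot $t$ in two ways.
\begin{enumerate}
\item At any time from the start of round $t-c$ until the bid $p_t$ is made, it
may offer proposer $t$ a payment for a \emph{reservation}. An accepted offer binds
both parties. Offers are made one at a time and are hidden from the secondary
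builder.
\item If the slot is not reserved, it may see $p_t$ and take the slot by paying
at least $p_t$. Paying exactly $p_t$ is called \emph{matching}.
\end{enumerate}
Thus $c=0$ allows dealings with the current proposer only, and Flashback has
$c=1$. The primary builder commits to a policy, which includes its reaction to
refusals. Its payments $D_t\ge0$ must satisfy
\begin{equation}\label{eq:budget}
\limsup_{T\to\infty}\frac1T\sum_{t\le T}\E D_t\le b .
\end{equation}

\bheading{Proposers.}
Each slot has its own risk-neutral proposer, whose revenue is $W_tp_t+D_t$. A
proposer without a reservation receives at least $p_t$. The primary builder and
the proposers know the policies and observe the past, including the pool. They do
not observe future arrivals or the secondary builder's private randomness.

\subsection{Problem statement}

An \emph{attack} on a secondary policy consists of a primary policy and a Nash
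equilibrium among the proposers, such that \eqref{eq:budget} holds. The secondary
builder's share and its \emph{guaranteed share} are
\[
S=\liminf_{T\to\infty}\frac1T\sum_{t\le T}\E W_t,
\qquad
V(\tau,c)=\sup_{\text{policies}}\ \inf_{\text{attacks}}\ S .
\]
Our goal is to determine $V$. Lower bounds on $V$ also apply to weaker opponents,
such as one whose own transactions expire. Upper bounds use the powers listed
above.

\section{Builder Design}

\subsection{Defense: interleaved accounts}\label{s:accounts}

A bid is immune to threats if it ignores the outcomes of the last $c$ slots. The
secondary builder achieves this with $m$ accounts that take turns to bid. This
device comes from prediction with delayed feedback~\cite{weinberger}.

Each arrival is split into $m$ equal parts. In round $t\ge m$, account
$t\bmod m$ receives the deposit
\begin{equation}\label{eq:xi}
\xi=(X_{t-m+1}+\dots+X_t)/m
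\end{equation}
and bids $p(z)$, where $z$ is its new balance. Bids before round $m$ are zero. An
account spends its oldest deposits first. It keeps each deposit for
$n=\lfloor\tau/m\rfloor$ turns and then discards what remains of it. Since
$t+(n-1)m\le(t-m+1)+\tau-1$, it never uses an expired transaction. The deposits
of one account are i.i.d.\ with mean $a$ and variance $\sigma^2/m$. We put
\[
v=\sigma^2/m+ab .
\]
This is the variance of the change in a balance over one turn, if the account
bids $1$ and wins with probability $a$.

\subsection{Defense: tangent bids}\label{s:tangent}

The bid stays close to $1$ over most of the range of balances, and bends along a
tangent curve near the two ends. It has an accuracy parameter $\eta\in(0,1)$, a
large constant $\ell_0$, and a penalty $\kappa\ge0$ on discarded value. One can
take $\kappa=0$ if only the block share matters. Set
\begin{equation}\label{eq:par}
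L=(1-\eta)an,\quad k=\frac\pi L,\quad A=\frac{v+2\eta}{2a},\quad
\delta=aA^2k^2,\quad K=\kappa+3,\quad h=\frac{K\ell_0^2}{A}.
\end{equation}
Let $\ell(x)=\max\{\ell_0,k^{-1}\sin kx\}$ on $[0,L]$ and $\ell(x)=\ell_0$
elsewhere. Let $\gamma=A/\ell^2$, and let $g(x)$ be $\int_{L/2}^x\gamma$ clipped to
the interval $[-2,b+\kappa]$. Away from the ends of $[0,L]$ this is
$g(x)=Ak\tan(k(x-L/2))$. With $x=z-h-K$, the bid is
\begin{equation}\label{eq:bid}
p(z)=\max\Big\{0,\ 1+g(x)+\frac{r_0\gamma(x)-\delta}{a}\Big\},
\qquad r_0=\frac{\sigma^2/m+a^2+\eta}{2}.
\end{equation}

\subsection{Attack: batch reservations}\label{s:batch}

A \emph{batch} is a run of $m$ consecutive slots. Let $\mathcal F$ be the history
before its first arrival, and fix a threshold $\theta\ge0$. The primary builder
has two options.

\bheading{Leaving the batch open.}
It makes no offers, and it matches exactly the bids below $\theta$. Let
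$\hat p_1,\dots,\hat p_m$ be the bids that the secondary builder makes in this
case.

\bheading{Reserving the batch.}
Before the first arrival, it approaches the proposers in the order
$m,m-1,\dots,1$ and offers $\E[\hat p_i\mid\mathcal F]$ to proposer $i$. After a
refusal it makes no more offers in this batch, and it treats the unreserved slots
as in an open batch.

\smallskip
The reverse order matters. When proposer $i$ is approached, all earlier slots of
the batch are still free, so the primary builder is able to concede them.

\section{Analysis}

\subsection{The price of a reservation}

The first two lemmas are the only places where we use the proposers' incentives.

\begin{lemma}\label{lem:immune}
Suppose that each $p_t$ is a function of $X_1,\dots,X_t$ and $W_1,\dots,W_{t-m}$.
Then every attack satisfies $\E D_t\ge\E[(1-W_t)p_t]$ for all $t$.
\end{lemma}

\begin{lemma}\label{lem:batch}
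Suppose that the decision to reserve a batch depends only on $\mathcal F$ and an
independent coin. Then accepting is a best response for each of its proposers.
The primary builder thus obtains the batch for
$\E[\hat p_1+\dots+\hat p_m\mid\mathcal F]$. For $\theta=0$, this is at most
$Z+am$, where $Z$ is the value of the pool carried into the batch.
\end{lemma}
(Proofs in Appendix~\ref{a:price})

\smallskip
Adding $2^{-t}$ to the offer for slot $t$ makes acceptance strictly better,
whatever the other proposers go on to do. So these reservations do not depend on
proposers coordinating on a bad equilibrium.

\begin{prop}\label{prop:default}
If $a\le1/2$, then for every $\tau$ there is an attack on the default policy with
$S=1/(c+3)$.
\end{prop}
(Proof in Appendix~\ref{a:excl})

\subsection{Complete exclusion}

\begin{theorem}\label{thm:excl}
Let $\tau\ge1$ and $c\ge0$.
\begin{enumerate}
\item[(i)] If $a\le(c+1)/(\tau+2c+1)$, then every secondary policy admits an
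attack in which the primary builder builds every block.
\item[(ii)] If $a>1/(1+\lceil\tau/(c+1)\rceil)$, then $V(\tau,c)>0$.
\item[(iii)] If $X$ is constant and $a>(c+1)/(\tau+2c+1)$, then $V(\tau,c)>0$.
\end{enumerate}
The thresholds in (i) and (ii) coincide when $c+1$ divides $\tau-1$.
\end{theorem}
(Proof in Appendix~\ref{a:excl})

\smallskip
In particular, for every lifetime, a long enough lookahead excludes any builder
with $a<1/2$. Savings are not always needed for this. If both builders have
constant flow and $\tau\ge2m$, the primary builder can skip the first batch and
pay for each later one with the transactions it received during the batch before.

\subsection{The guaranteed share}

We analyze the defense under the tail condition
\begin{equation}\label{eq:tail}
\Prob(X>x)=o(x^{-3})\qquad(x\to\infty).
\end{equation}
It holds whenever $\E X^3<\infty$, and in particular for the exponential flows
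of~\cite{flashback}. We credit an account with $1$ when it wins. When it loses, we
credit it with $a$ times its bid, since the primary builder must pay that bid in
expectation. The next lemma shows that, up to a potential, either outcome is worth
almost $a+ab$.

\begin{lemma}\label{lem:turn}
Assume \eqref{eq:tail} and fix $\eta,\kappa$. There is an $\ell_0$ such that the
following holds for all $m$ and all $n$ with $L\ge\pi\ell_0$. The bid
\eqref{eq:bid} satisfies $p(z)\le z$. If $G'=g$ and $f(z)=bz-G(z-h-K)$, then for
all $z\ge0$ and $w\in\{0,1\}$,
\begin{equation}\label{eq:turn}
w+a(1-w)p(z)+\E f\big(z-wp(z)+\xi\big)-f(z)\ \ge\ a+ab-\delta .
\end{equation}
\end{lemma}
(Proof in Appendix~\ref{a:turn})

\smallskip
For the attack, fix $\eta\in(0,ab)$ and perturb the parameters in the opposite
direction:
\begin{equation}\label{eq:par2}
L_*=\frac{(1+\eta)a\tau}{m},\quad k_*=\frac{\pi}{(1+\eta)L_*},\quad
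A_*=\frac{v-\eta}{2a},\quad\delta_*=aA_*^2k_*^2 .
\end{equation}
A \emph{phase} is a run of $N$ slots, divided into batches. The primary builder
assigns a weight $\beta$ to money during the phase. In the critical case
$\beta\approx a$, it leaves each batch open with probability proportional to the
price of reserving it.

\begin{lemma}\label{lem:phase}
Given $\eta$ and the law of $X$, there is a constant $C$ such that the following
holds whenever $\tau/m$ is large enough. Let a phase start with history
$\mathcal F_0$ and pool value $Z$, and let $\beta\ge0$. The primary builder can
play the phase so that its total payment $D$ is at most $2N/a$, is zero if
$\beta\ge1/a$, and satisfies
\[
\E[W+\beta D\mid\mathcal F_0]\le
N(a+\beta b-\delta_*)+\frac Za+\frac{Cm}{L_*^2}\,\E[U\mid\mathcal F_0].
\]
Here $W$ counts the secondary builder's wins, and $U$ counts the batches that
start with a pool value above $mL_*$.
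\end{lemma}
(Proof in Appendix~\ref{a:phase})

\smallskip
The two bounds meet. Define
\[
\Delta(\tau,c)=\frac{\pi^2\big(\sigma^2+(c+1)ab\big)^2}{4a^3\tau^2}.
\]

\begin{theorem}\label{thm:main}
Fix a law of $X$ that satisfies \eqref{eq:tail}. As $\tau/(c+1)\to\infty$,
uniformly in $c$,
\[
V(\tau,c)=a-(1+o(1))\,\Delta(\tau,c).
\]
The upper bound on $V$ needs only finite variance. It is achieved by attacks that
never borrow, meaning that $\sum_{t\le T}D_t\le bT$ for every $T$.
\end{theorem}
(Proof in Appendix~\ref{a:main})

\smallskip
Call an attack \emph{threat-free} if, for each $t$, the outcomes
$W_1,\dots,W_{t-1}$ stay the same when proposer $t$ alone switches to refusing all
offers.

\begin{corollary}\label{cor:threat}
Assume \eqref{eq:tail}. Against threat-free attacks with any lookahead, the
guaranteed share is $a-(1+o(1))\Delta(\tau,0)$ as $\tau\to\infty$.
\end{corollary}

The analysis in~\cite{flashback} scores builders by commission income. Suppose
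that every block also carries public transactions of a fixed net value $y>0$,
which both builders pass on equally. The secondary builder's income is then
proportional to $\liminf_T\frac1T\sum_{t\le T}\E[W_t(y+p_t)]$.

\begin{corollary}\label{cor:rev}
Under the assumptions of Theorem~\ref{thm:main}, the largest value of this
quantity that the secondary builder can guarantee is
$(1+y)a-(1+o(1))\,y\,\Delta(\tau,c)$.
\end{corollary}
(Proofs in Appendix~\ref{a:main})

\smallskip
Finally, the exponent in \eqref{eq:tail} cannot be lowered.

\begin{prop}\label{prop:tail}
For all $\tau$ and $c$, $V(\tau,c)\le a-b\,\E(X-\tau)_+$. Hence, for fixed $c$,
a loss of $O(\tau^{-2})$ requires $\Prob(X>x)=O(x^{-3})$.
\end{prop}
(Proof in Appendix~\ref{a:tail})

\section{Evaluation}

We evaluate the formulas; we report no simulations. Table~\ref{tab} applies
Theorem~\ref{thm:excl} at the lifetime used in~\cite{flashback}. The last column
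corresponds to reserving a whole epoch when it begins.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
Lookahead $c$ & 0 & 1 & 2 & 8 & 31\\
\midrule
Exclusion is possible for $a\le$ & $1/11$ & $2/13$ & $1/5$ & $1/3$ & $32/73$\\
$V>0$ for every law of $X$ if $a>$ & $1/11$ & $1/6$ & $1/5$ & $1/3$ & $1/2$\\
\bottomrule
\end{tabular}
\caption{Exclusion thresholds for $\tau=10$.}\label{tab}
\end{table}

For exponential flow and equal shares, $\Delta=\pi^2(c+2)^2/(8\tau^2)$.
Flashback's single slot of lookahead therefore multiplies the unavoidable loss by
$9/4$ asymptotically. At $c=1$ the default policy can be held to one quarter of
the blocks for every $\tau$, while the guaranteed share tends to one half.
Theorem~\ref{thm:main} has no explicit error term, so it should not be read as a
numerical estimate at $\tau=10$.

\section{Related work}

\subsection{Future-block auctions}

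We take the two builders, reservations, expiry and payment in kind from
Flashback~\cite{flashback}. Its analysis treats a threshold policy with $c=1$ and
exponential flows against the default rival, and lets order flow respond to
scores. We hold the flow fixed and optimize the policies of both builders, for
general lookaheads and distributions.

Pai and Resnick~\cite{pai} show that selling a slot ahead of time favors the
builder who is strongest ex ante. \"Oz et al.~\cite{oz} study ahead-of-time sales
with resale empirically, and Jensen et al.~\cite{jensen} study the value of
controlling consecutive blocks. In our model consecutive blocks create no extra
value. Buying them together helps only because it lowers the proposers' outside
options. Gupta et al.~\cite{gupta} and Wang et al.~\cite{wang} analyze the
centralizing effect of private flow in spot auctions. We know of no earlier
guarantee for a spot builder against arbitrary reservation policies.

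\subsection{Bidding with budgets}

When budgets do not expire, a bidder in repeated first-price auctions can secure
a fraction of the wins equal to its fraction of the money. This is the simplest
case of the mean-payoff poorman games of Avni, Henzinger and
Ibsen-Jensen~\cite{poorman}. Related guarantees hold for artificial
currencies~\cite{gorokh,csoka}, and replenished budgets appear
in~\cite{charging}. Theorem~\ref{thm:main} gives the leading correction to the
proportional share when one side's income expires and the other side can contract
ahead.

\subsection{Exclusive contracts and queue control}

The idea that a principal can profit by lowering the outside options of its
counterparties is classical~\cite{rasmusen,segal,segalwhinston}. Here the link
between proposers is the rival's pool. Inverse-square trade-offs between buffer
size and cost are known in queueing~\cite{berry}, and the differential equation
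behind our tangent rule is of a kind familiar from drift control~\cite{ata}. In
those problems the noise is exogenous. Here the term $(c+1)ab$ is produced by an
opponent. Adjusting $\beta$ with the unspent budget is a standard pacing
technique~\cite{balseiro}.

\section{Conclusion}

In our model the value of future-block auctions is governed by the ratio of
lookahead to transaction lifetime. When the ratio is small and the flow satisfies
\eqref{eq:tail}, a spot builder can limit its loss to the order of the square of
the ratio. When the ratio is large enough, a minority spot builder can be excluded
altogether. This suggests that the lookahead available to builders should be
judged against the lifetime of private transactions.

We have not determined the optimal loss when the primary builder cannot see its
rival's pool, cannot commit, or holds only transactions with the same lifetime
$\tau$. The defense remains valid in those cases, but it may no longer be optimal.

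\appendix

\section{Proofs of Lemmas~\ref{lem:immune} and~\ref{lem:batch}}\label{a:price}

\begin{proof}[Proof of Lemma~\ref{lem:immune}]
Let proposer $t$ deviate by refusing all offers, and run the two plays with the
same randomness. This proposer cannot be approached before round $t-c$, so the
plays agree through round $t-m$. They therefore have the same $p_t$. The deviation
earns at least $p_t$, so in equilibrium $\E[W_tp_t+D_t]\ge\E p_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:batch}]
If proposer $i$ refuses, slots $1,\dots,i$ of the batch are played as in an open
batch. Offers are hidden, and the slots already reserved come after $i$. So the
secondary builder makes the same observations as in an open batch, and it bids
$\hat p_i$. The proposer receives $\hat p_i$ whether or not this bid is matched.
Given $\mathcal F$, the coin and the earlier acceptances carry no information
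about $\hat p_i$. Refusing is therefore worth exactly the offer.

If $\theta=0$, the secondary builder wins every slot of an open batch. Hence
$\sum_i\hat p_i$ is at most $Z$ plus the $m$ arrivals of the batch.
\end{proof}

\section{Proofs of Proposition~\ref{prop:default} and
Theorem~\ref{thm:excl}}\label{a:excl}

\begin{proof}[Proof of Proposition~\ref{prop:default}]
Conceding one slot empties the default builder's pool. By Lemma~\ref{lem:batch}
with $\theta=0$, the next batch can be reserved for at most $am$. The batch after
it can be reserved for at most $2am$ in expectation. Let a short cycle be a
conceded slot followed by one reserved batch, and a long cycle a conceded slot
followed by two. Repeat a pattern of $m-1$ short cycles and one long cycle.

The pattern lasts $(m-1)(m+1)+2m+1=m(m+2)$ slots. Its expected cost is at most
$(m-1)am+3am=am(m+2)$, so \eqref{eq:budget} holds because $a\le b$. It concedes
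$m$ slots, so $S=1/(m+2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:excl}]
(i) The hypothesis is equivalent to $a(\tau+c)\le bm$. Reserve every batch with
$\theta=0$. The pool carried into a batch is at most the sum of the previous
$\tau-1$ arrivals. By Lemma~\ref{lem:batch}, the expected price of a batch is at
most $a(\tau-1)+am=a(\tau+c)\le bm$.

(ii) Let $\nu=\lceil\tau/m\rceil$, so that the hypothesis reads $a\nu>b$. In slot
$t$, bid all transactions in the pool whose arrival round is congruent to $t$
modulo $m$. Lemma~\ref{lem:immune} applies to this policy. Let $E_t$ be the event
that the secondary builder wins one of the slots $t,t+m,\dots,t+(\nu-1)m$. Outside
$E_t$, the arrival $X_t$ is part of $\nu$ losing bids. By Cauchy--Schwarz,
\[
\frac1T\sum_{t\le T+\tau}\E D_t
\ \ge\ \frac\nu T\sum_{t\le T}\big(a-\E[X_t\mathbf 1_{E_t}]\big)
\ \ge\ \nu\bigg(a-\Big(\E X^2\cdot\frac\nu T\sum_{t\le T+\tau}\E W_t\Big)^{1/2}\bigg).
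\]
With \eqref{eq:budget} this gives $S\ge(a-b/\nu)^2/(\nu\,\E X^2)>0$.

(iii) Let $p^*=a(\tau+c)/m$, so that $p^*>b$ and $p^*\ge a$. Bid $p^*$ in slot $t$
if $t\ge\tau+c$ and nothing was spent in slots $t-c-\tau+1,\dots,t-c-1$. Otherwise
bid zero. Use the oldest transactions first.

The pool value at bidding time obeys $Z_{t+1}=\min\{Z_t-W_tp_t+a,\ a\tau\}$. When
the rule prescribes $p^*$, we have $Z_{t-c}=a\tau$, and so
$Z_t\ge a\tau-c(p^*-a)=p^*$. The policy is therefore feasible, and
Lemma~\ref{lem:immune} applies to it. Each win takes up one slot and cancels at
most $\tau-1$ later bids. Every other slot from $\tau+c$ on carries a losing bid
of $p^*$. Hence $b\ge p^*(1-\tau S)$, and $S\ge(1-b/p^*)/\tau>0$.

Finally, if $m$ divides $\tau-1$, then $\nu=(\tau+c)/m$, and the thresholds in (i)
and (ii) agree.
\end{proof}

\section{Proof of Lemma~\ref{lem:turn}}\label{a:turn}

\begin{proof}
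Constants $C$ in this proof depend only on $a,\sigma,\kappa$. Note that
$b/2\le A\le C$ for all $m$. We write $g,\gamma,\ell$ for the values at
$x=z-h-K$, and we put $p=p(z)$ and $r=(r_0\gamma-\delta)/a$.

\bheading{Shape of the bid.}
Take $\ell_0\ge A/b$. We claim that
\begin{equation}\label{eq:ric}
\delta\le aA\gamma\le ag^2+\delta .
\end{equation}
The first inequality holds because $\ell\le1/k$. For the second, consider the
integral before clipping. On the central interval where
$k^{-1}\sin kx\ge\ell_0$, it equals $-Ak\cot kx$, which gives equality. Outside
that interval $\gamma$ is constant and the integral grows in absolute value. Where
clipping occurs, $g^2\ge b^2\ge A^2/\ell_0^2\ge A\gamma$. This proves the claim.

By \eqref{eq:ric}, $|r|\le C\gamma$, which is at most $1$ for large $\ell_0$. Thus
$p\le2+b+\kappa\le K$. By the choice of $h$, we have $g=-2$ for $x\le-h$ and
$g=b+\kappa$ for $x\ge L+h$. In particular $p=0$ for $z\le K$, so $p\le z$ always.

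\bheading{The remainder.}
Let $\zeta=\xi-wp$ and $R_w=\E[G(x+\zeta)-G(x)-g\zeta]$. We show that, for large
$\ell_0$,
\begin{equation}\label{eq:rem}
R_w\le\tfrac12\gamma\,(\E\zeta^2+\eta)
=\tfrac12\gamma\big(\sigma^2/m+(a-wp)^2+\eta\big).
\end{equation}
Fix $\varepsilon\in(0,1)$ and take $\ell_0\ge K/\varepsilon$. The function
$\ell(\cdot)$ is $1$-Lipschitz, and $0\le g'(\cdot)\le\gamma(\cdot)$ almost
everywhere. So if $|\zeta|\le\varepsilon\ell$, the expression inside $R_w$ is at
most $\gamma\zeta^2/(2(1-\varepsilon)^2)$. Otherwise $\zeta\ge-K$ forces
$\xi\ge\zeta>\varepsilon\ell$. The expression is then at most $K\xi$, because the
range of $g(\cdot)$ has length at most $K$. By Jensen's inequality and
\eqref{eq:tail},
\[
\E[\xi\mathbf 1_{\xi>u}]\le2\,\E(\xi-u/2)_+\le2\,\E(X-u/2)_+=o(u^{-2}),
\]
uniformly in $m$. With $u=\varepsilon\ell$, the second case thus contributes
$o(\gamma)$ as $\ell_0\to\infty$, uniformly in $x,m,n$. Since
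$\E\zeta^2\le\sigma^2+K^2$, we obtain \eqref{eq:rem} by choosing first
$\varepsilon$ and then $\ell_0$.

\bheading{The two outcomes.}
Using $a+b=1$, the left side of \eqref{eq:turn} equals $a+ab+\Gamma_w$, where
\[
\Gamma_w=(w-a)(1-p)-g\,(a-wp)-R_w .
\]
For $w=0$ we have $\Gamma_0=a(p-1-g)-R_0\ge ar-r_0\gamma=-\delta$. If $p=0$, then
$\Gamma_1=\Gamma_0+1$. It remains to treat $w=1$ with $p=1+g+r$, where
\[
\Gamma_1=g^2+gr-br-R_1 .
\]
Put $r_1=(\sigma^2/m+b^2+\eta)/2$. Since $|g+r|\le K$ and $|r|\le C\gamma$,
\eqref{eq:rem} gives $R_1\le r_1\gamma+C\gamma(|g|+\gamma)$. Moreover
$br_0+ar_1=(v+\eta)/2$. Writing $Q=ag^2+\delta$, we obtain
\[
a(\Gamma_1+\delta)\ge Q-\tfrac12(v+\eta)\gamma-C\gamma(|g|+\gamma).
\]
By \eqref{eq:ric}, $\gamma\le2Q/(v+2\eta)$. Also $|g|\le\sqrt{Q/a}$ and
$\sqrt\gamma\le C/\ell_0$, so $\gamma(|g|+\gamma)\le CQ/\ell_0$. Therefore
\[
a(\Gamma_1+\delta)\ge Q\Big(\frac{\eta}{v+2\eta}-\frac C{\ell_0}\Big).
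\]
This is nonnegative for large $\ell_0$, uniformly in $m$, because
$v\le\sigma^2+1$.
\end{proof}

\section{Proof of Lemma~\ref{lem:phase}}\label{a:phase}

\begin{proof}
We drop the stars from \eqref{eq:par2}, and we define $f,g,G$ afresh. Implied
constants depend only on $\eta$ and the law of $X$. Note that $A=\Theta(1)$ and
$\delta=\Theta(L^{-2})$, and that $L$ is large.

\bheading{Case 1: $\beta\ge1/a$.}
Concede every slot. Then $D=0$ and $W=N(a+b)\le N(a+\beta b-\delta)$.

\bheading{Case 2: $\beta<1/a$ and $(\sqrt\beta-\sqrt a)^2>\delta$.}
Leave every batch open, with $\theta=\min\{2,\sqrt{a/\beta}\}$. Then
$a\le\theta\le2$ and $\beta\theta\le1$. We have $D\le\theta(N-W)$. Every win costs
the secondary builder at least $\theta$, so
$\E[W\mid\mathcal F_0]\le(aN+Z)/\theta$. Hence
\[
\E[W+\beta D\mid\mathcal F_0]\le N(\beta\theta+a/\theta-a\beta)+Z/a .
\]
If $\beta\ge a/4$, the bracket equals $a+\beta b-(\sqrt\beta-\sqrt a)^2$.
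Otherwise it equals $\beta b+\beta+a/2\le\beta b+3a/4$. Both are at most
$a+\beta b-\delta$.

\bheading{Case 3: $(\sqrt\beta-\sqrt a)^2\le\delta$.}
Now $\beta=a+O(1/L)$. Let $\xi$ be the average arrival in a batch, so that
$a\,\E(\xi-1)^2+b\,\E\xi^2=v$. Choose $M$ so that $\phi(x)=\min\{x^2,M^2\}$
satisfies
\begin{equation}\label{eq:M}
a\,\E\phi(\xi-1)+b\,\E\phi(\xi)\ge v-\eta/4 .
\end{equation}
A single $M$ works for all $m$ by Jensen's inequality, since $x^2-\phi(x)$ is
convex. Then choose $\varepsilon\in(0,b/2)$ with $(10M+M^2)\varepsilon\le\eta/4$.

\emph{The policy.} Use $\theta=1-\varepsilon$. For a batch with history
$\mathcal F$, let $I_i=\mathbf 1\{\hat p_i\ge\theta\}$ and
\[
\omega=\frac1m\sum_iI_i,\qquad P=\frac1m\sum_iI_i\hat p_i,\qquad
\bar p=\frac1m\sum_i\hat p_i,\qquad\rho=\E[\bar p\mid\mathcal F].
\]
Leave the batch open with probability $q=\min\{1,\beta\rho\}$, and reserve it
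otherwise. In an open batch the secondary builder wins $m\omega$ slots and spends
$mP$, while the primary builder pays $m(\bar p-P)\le m$. A batch is reserved only
if $\rho<1/\beta$, and it then costs $m\rho\le2m/a$. Thus $D\le2N/a$.

\emph{The potential.} Let $g(z)=Ak\tan(k(z-L/2))$ on $[-M,L+M]$, extended
continuously by constants. For large $L$ the argument of the tangent is bounded
away from $\pm\pi/2$. Hence $g=O(1/L)$, and on this interval
\begin{equation}\label{eq:ode}
aAg'=ag^2+\delta,\qquad g'=\Theta(L^{-2}),\qquad g''=O(L^{-3}).
\end{equation}
Let $G'=g$, $s=\sqrt{\beta/a}$ and $f(z)=(s-\beta)z-G(z)$. Then
$f'=b+O(1/L)\in(0,1)$.

Let $mz$ and $mz'$ be the pool values carried into and out of the batch. Until the
last step, expectations are conditional on $\mathcal F$. Define
\[
H=\E\Big[\tfrac1m\big(\text{wins}+\beta\cdot\text{payments in the batch}\big)
+f(z')-f(z)\Big].
\]
We have $z'\le z+\xi-P$ in an open batch and $z'\le z+\xi$ in a reserved one. Put
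$\lambda=s-g(z)=1+O(1/L)$, so that $f'(z)=\lambda-\beta$. Also put
\[
\psi(u)=G(z+u)-G(z)-g(z)u\ge0,\qquad
R=q\,\E\psi(\xi-P)+(1-q)\,\E\psi(\xi).
\]
Since $f$ is increasing,
\begin{align*}
H&\le q\,\E[\omega+\beta(\bar p-P)]+(1-q)\beta\rho
+(\lambda-\beta)(a-q\,\E P)-R\\
&=a\lambda-a\beta+\beta\rho+q(1-\lambda\rho)-q\,\E J-R,
\end{align*}
where $J=\frac1m\sum_i(1-I_i)(1-\lambda\hat p_i)$. For large $L$ we have
$J\ge\frac\varepsilon2(1-\omega)$.

Let $\rho'=\min\{\rho,1/\beta\}$. For $\rho\le1/\beta$ we have
$\beta\rho+q(1-\lambda\rho)=\beta/\lambda-\beta\lambda(\rho-1/\lambda)^2$. For
larger $\rho$ the left side decreases in $\rho$, because $\lambda>\beta$. Moreover
\[
a\lambda+\beta/\lambda=2\sqrt{a\beta}+ag(z)^2/\lambda
\le a+\beta+ag(z)^2/\lambda .
\]
Combining these facts,
\begin{equation}\label{eq:H}
H\le a+\beta b+\frac{ag(z)^2}{\lambda}
-\beta\lambda\Big(\rho'-\frac1\lambda\Big)^2
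-\frac{q\varepsilon}{2}\,\E(1-\omega)-R .
\end{equation}
In particular, $H\le a+\beta b+O(L^{-2})$ for every $z$. We claim that
\begin{equation}\label{eq:claim}
H\le a+\beta b-\delta\qquad\text{if }z\le L .
\end{equation}

\emph{Bids far from $1$.} For large $L$ we have $1/\beta>1+\varepsilon$, since
$1/a>1+b$. If $|\rho-1|>\varepsilon$, then $|\rho'-1/\lambda|\ge\varepsilon/2$, and
the square term in \eqref{eq:H} is at least $a\varepsilon^2/8$. If
$|\rho-1|\le\varepsilon$ and $\E(1-\omega)>\varepsilon$, then $q\ge a/4$, and the
next term is at least $a\varepsilon^2/8$. In both cases \eqref{eq:claim} holds for
large $L$.

\emph{Bids close to $1$.} Suppose that $|\rho-1|\le\varepsilon$ and
$\E(1-\omega)\le\varepsilon$. Then $|q-a|\le\varepsilon$ for large $L$. From
$(1-\varepsilon)\omega\le P\le\bar p$ we get
\[
\E|P-1|=\E(P-1)+2\,\E(1-P)_+\le5\varepsilon .
\]
The function $\phi$ is $2M$-Lipschitz and takes values in $[0,M^2]$. So
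\eqref{eq:M} gives
\[
q\,\E\phi(\xi-P)+(1-q)\,\E\phi(\xi)
\ge v-\eta/4-(10M+M^2)\varepsilon\ge v-\eta/2 .
\]
By \eqref{eq:ode}, $\psi(u)\ge\frac12(g'(z)-O(L^{-3}))\phi(u)$ for $|u|\le M$. The
bound extends to all $u$, because $\psi$ is convex and minimized at $0$. For large
$L$ it follows that
\[
R\ge\tfrac12(v-\eta/2)\,g'(z)-O(L^{-3})
=ag(z)^2+\delta+\tfrac\eta4\,g'(z)-O(L^{-3})
\ge\frac{ag(z)^2}{\lambda}+\delta .
\]
With \eqref{eq:H}, this proves \eqref{eq:claim}.

\emph{Summing.} We have shown that
$H\le a+\beta b-\delta+CL^{-2}\mathbf 1\{z>L\}$. Multiply by $m$, sum over the
batches of the phase, and take expectations given $\mathcal F_0$. The potential
terms telescope and contribute at most $m(f(Z/m)-f(0))\le Z$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and its corollaries}\label{a:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{The defense.} Use the policy of \S\ref{s:accounts} and
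\S\ref{s:tangent}, and consider one account. At its $j$th turn, let $\xi_j$ be the
deposit, $z_j$ the balance, $w_j$ the outcome, and $e_j$ the value discarded
afterwards. Then
\[
z_{j+1}+e_j=z_j-w_jp(z_j)+\xi_{j+1},
\]
and $\xi_{j+1}$ is independent of $(z_j,w_j)$.

We have $e_j=0$ for $j<n$, and $e_j\le\xi_{j-n+1}$ otherwise. If $e_j>0$, the later
deposits are untouched, so $z_{j+1}\ge\Sigma_j:=\xi_{j-n+2}+\dots+\xi_j$. Let
$F_j$ be the event $\Sigma_j<L+2h+K$. The potential of Lemma~\ref{lem:turn} has
$f'=-\kappa$ above $L+2h+K$, and $f'\le K-\kappa$ everywhere. Therefore
\[
f(z_{j+1}+e_j)\le f(z_{j+1})-\kappa e_j+Ke_j\mathbf 1_{F_j}.
\]
The deposits are nonnegative with second moment at most $\E X^2$. The Chernoff
bound with $e^{-x}\le1-x+x^2/2$ thus gives
$\Prob(\Sigma_j\le\E\Sigma_j-u)\le\exp(-u^2/(2n\,\E X^2))$. For $F_j$ we have
$u=\eta an-O(1)$. Since $F_j$ is independent of $\xi_{j-n+1}$, we get
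$\E[e_j\mathbf 1_{F_j}]\le e^{-\Omega(n)}=o(\delta)$, uniformly in $m$.
Lemma~\ref{lem:turn} now yields
\[
\E\big[w_j+a(1-w_j)p(z_j)-\kappa e_j\big]+\E f(z_{j+1})-\E f(z_j)
\ge a+ab-(1+o(1))\delta .
\]
Sum over all turns of all accounts up to slot $T$. We use three facts.
\begin{itemize}
\item The potential terms stay bounded as $T\to\infty$, since $f$ is Lipschitz and
$\E z_j\le an$.
\item The terms $a(1-w_j)p(z_j)$ have expected sum at most $abT+o(T)$, by
Lemma~\ref{lem:immune} and \eqref{eq:budget}.
\item The expected discards total $aT-\sum_{t\le T}\E[W_tp_t]+o(T)$.
\end{itemize}
Hence, under every attack,
\begin{equation}\label{eq:low}
\liminf_{T\to\infty}\frac1T\sum_{t\le T}\E\big[W_t+\kappa(W_tp_t-a)\big]
\ge a-(1+o(1))\delta .
\end{equation}
As $\tau/m\to\infty$ we have
$\delta/\Delta=(1+o(1))(1+2\eta/v)^2(1-\eta)^{-2}$, and $v\ge ab$. Taking
$\kappa=0$ and $\eta$ arbitrarily small gives $V\ge a-(1+o(1))\Delta$.

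\bheading{The attack.}
Divide time into phases of $N\ge2$ slots, where $m$ divides $N$. Let $W^{(j)}$ and
$D^{(j)}$ be the wins and the payments in phase $j$. Define the savings by $B_1=0$
and $B_{j+1}=B_j+bN-D^{(j)}$. Play phase $j$ according to Lemma~\ref{lem:phase}
with weight $\beta(B_j)$, where
\[
\beta(B)=\max\{0,\ 2/a-B/N^2\}.
\]
The proposers are in equilibrium by Lemma~\ref{lem:batch}. Money is spent only if
$\beta(B_j)<1/a$, and then $B_j>N^2/a\ge D^{(j)}$. So the attack never borrows.

The function $\Psi(B)=\int_0^B\beta$ is bounded on $[0,\infty)$, and its derivative
is $N^{-2}$-Lipschitz. Since $|B_{j+1}-B_j|\le2N/a$,
\[
\beta(B_j)\big(bN-D^{(j)}\big)\le\Psi(B_{j+1})-\Psi(B_j)+2/a^2 .
\]
The pool is at most a sum of $\tau$ arrivals. So its mean is at most $a\tau$, and by
Chebyshev's inequality it exceeds $mL_*=(1+\eta)a\tau$ with probability
$O(1/\tau)$. Lemma~\ref{lem:phase} therefore gives
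\[
\E W^{(j)}\le N\big(a-\delta_*+O(L_*^{-2}/\tau)\big)+\tau+2/a^2
+\E\big[\Psi(B_{j+1})-\Psi(B_j)\big].
\]
Sum over $j$, and take $N$ so large that $(\tau+2/a^2)/N=o(\delta_*)$. Then
\begin{equation}\label{eq:up}
\limsup_{T\to\infty}\frac1T\sum_{t\le T}\E W_t\le a-(1-o(1))\delta_* ,
\end{equation}
uniformly over secondary policies. Finally,
$\delta_*/\Delta=(1-\eta/v)^2(1+\eta)^{-4}$ and $\eta$ is arbitrary. This half of
the proof did not use \eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threat}]
Use the defense with a single account. Its bid $p_t$ depends only on the arrivals
and on $W_1,\dots,W_{t-1}$. Under a threat-free attack, a refusal by proposer $t$
therefore leaves $p_t$ unchanged. So the conclusion of Lemma~\ref{lem:immune}
holds, and \eqref{eq:low} follows with $m=1$. Conversely, the attack with batches
of one slot is threat-free and is available for every $c$.
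\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rev}]
For the lower bound, take $\kappa=1/y$ in \eqref{eq:low} and multiply by $y$. For
the upper bound, combine \eqref{eq:up} with $\sum_{t\le T}\E[W_tp_t]\le aT$.
\end{proof}

\section{Proof of Proposition~\ref{prop:tail}}\label{a:tail}

\begin{proof}
Let $d=\E(X-\tau)_+$ and $\theta=1-d$. The primary builder makes no offers. It adds
$b$ to its savings in each round and matches every bid below $\theta$ that it can
afford. Let $t_0\le T$ be the last round in which it could not afford such a bid,
or $0$ if there is none. By round $t_0$ it has spent at least $bt_0-1$, at prices
below $\theta$. The secondary builder has therefore won at most
$t_0(1-b/\theta)+O(1)=t_0(a-d)/\theta+O(1)$ of these slots.

After $t_0$, every win has a bid of at least $\theta$. Charge each such win to the
arrivals that fund it, in proportion to their contributions. The arrival $X_t$ is
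charged at most $\min\{\tau,X_t/\theta\}\le\min\{\tau,X_t\}/\theta$, and
$\E\min\{\tau,X\}=a-d$. By the strong law of large numbers, the wins after $t_0$
number at most $(T-t_0)(a-d)/\theta+o(T)$ almost surely, uniformly in $t_0$. Since
the fraction of wins is bounded, Fatou's lemma gives
$S\le(a-d)/(1-d)\le a-bd$. The last assertion follows from
$d\ge\tau\,\Prob(X>2\tau)$.
\end{proof}

\end{document}
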